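\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Least Gain for Consensus Tracking of Switched High-Order Multi-Agent Systems with Homogeneous Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to constant factors, how much gain is needed for consensus tracking by chains of odd power integrators with unknown, arbitrarily switching dynamics. The control coefficients range over a known interval, the drifts obey a known homogeneous growth bound, and the active modes are not measured. Gain means the Lipschitz constant of the controller's state equation, its output map being normalized. If $v$ bounds the leader speed and drift offsets combined, and some power exceeds one, the least gain for accuracy $\varepsilon$ is of order $(1+v/\varepsilon)\log(1/\varepsilon)$. The orders, the powers and the graph affect only the constants. A distributed protocol with one state per follower attains this order, and no centralized protocol of any dimension improves on it. For one follower with nonincreasing powers and fixed $v>0$, the leading constant is at least an explicit number $\gamma$, no larger than the order of the follower, and it tends to $\gamma$ as the interval of control coefficients shrinks. For $v=0$, a log-Lipschitz protocol achieves exact consensus, and this modulus of continuity is optimal when some power exceeds one.
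\end{abstract}

\section{Introduction}
Leader-following consensus asks a team of agents to reproduce a signal that only some of them can see. When the agents are uncertain and nonlinear, recursive designs achieve this by dominating the unknown terms, and better accuracy is paid for with larger gains. The issue is acute for high-order agents. As in \cite{Lv,LQ}, this term refers to chains in which each state drives the previous one through a positive odd power. The linearization of such a chain may have an unstable uncontrollable mode, which excludes smooth time-invariant stabilizers \cite{Br}. Two remedies are well established. The first settles for practical tracking, obtained by adding one power integrator at a time \cite{LQ,QL02}. The second keeps exact convergence and gives up any bound on the gain, using H\"older feedback \cite{Ka,CP,QL01} or time-varying feedback whose gain may grow indefinitely \cite{KT}.

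Lv, Yu, Cao and Baldi \cite{Lv} brought the first remedy to networks of switched agents. They identified the growth of the gains along the chain as a main obstacle, and introduced a separation lemma aimed at making it proportional to the order instead of exponential. A similar concern lies behind the low-power observer of \cite{AM}, which adds states to lower the largest coefficient from the $n$th power of the high-gain parameter to its square. These works compare one design with another. To our knowledge, two points remain unsettled: (a) there is no lower bound on the gain that covers all dynamic protocols, since the recent bounds in \cite{CJ} concern static feedback and those in \cite{AA} concern accuracy at a prescribed time; (b) it is not known how regular a protocol can be if it must converge exactly under unmeasured switching. This leads to the question: \emph{what is the least gain with which any protocol can bring switched high-order agents to a given consensus accuracy?}

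We answer it for agents whose control coefficients range over a known interval and whose drifts satisfy a known homogeneous growth bound, on graphs with a spanning tree. Gain is the Lipschitz constant of Definition 1, and $v$ bounds the leader speed and drift offsets combined. If some power exceeds one, the least gain for accuracy $\varepsilon$ is of order $(1+v/\varepsilon)\log(1/\varepsilon)$ (Theorem 1). Thus the exponent of $1/\varepsilon$ need not grow with the order at all. For one follower of order $n$ with nonincreasing powers and fixed $v>0$, we also find the leading constant in the limit of a narrow coefficient interval. It is at most $n$, which is proportional growth of the kind sought in \cite{Lv} (Theorem 2). For $v=0$, the limiting regularity for exact consensus is log-Lipschitz (Theorem 3), whereas the H\"older exponent of a memoryless law cannot exceed the reciprocal of the product of the powers.

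The protocols combine the homogeneous feedback of \cite{CP,QL01} with Armstrong's super-regenerative principle \cite{Ar}, in which a weak sample is amplified by a circuit that is made unstable for a short time. The lower bounds use the separation lemma of \cite{Lv} from the side of the plant: it shows that switching can conceal the controller's reaction to a small disturbance.

\emph{Notations:} $|\cdot|$ is the maximum norm, $\iota=(1,0,\ldots,0)^T$, and $\log_+=\max\{\log,0\}$. Odd roots of negative numbers are real. The letter $C$ denotes constants that may change between occurrences. The follower index $f$ is dropped when one follower is discussed.

\section{Problem Formulation and Preliminaries}
The agents are the nodes $0,1,\ldots,N$ of a directed graph, and an edge from $l$ to $f$ means that $f$ measures the output of $l$. Node $0$ is the leader. Its output $y_0=y_r$ is locally Lipschitz, and $\dot y_r$ is not measured. Follower $f$ obeys
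\begin{equation}\label{plant}
\dot x_{f,k}=\varphi_{f,k}^{\sigma_f(t)}+h_{f,k}^{\sigma_f(t)}x_{f,k+1}^{r_{f,k}},\quad 1\le k\le n_f,
\end{equation}
with input $u_f=x_{f,n_f+1}$ and output $y_f=x_{f,1}$. The powers $r_{f,k}$ are known positive odd integers. Each $\sigma_f$ is an arbitrary piecewise constant signal with finitely many values, and is not measured. The unknown functions $\varphi_{f,k}^j$ and $h_{f,k}^j$ are continuous in $(x_{f,1},\ldots,x_{f,k})$ and may depend measurably on $t$. We call $h_kx_{k+1}^{r_k}$ the $k$th \emph{link}.

For each follower define
\[
m_{n+1}=1,\quad m_k=r_km_{k+1},\quad m=m_1=r_1\cdots r_n,
\]
and $\|X\|_k=\max_{i\le k}|X_i|^{1/m_i}$. Homogeneity refers to the dilation $\rho\diamond X=(\rho^{m_k}X_k)_k$. The error $e=x-y_r\iota$ satisfies
\[
\dot e_k=\psi_k+h_ke_{k+1}^{r_k},\qquad e_{n+1}=u,
\]
where $\psi_1=\varphi_1^\sigma-\dot y_r$ and $\psi_k=\varphi_k^\sigma$ for $k\ge2$.

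\begin{assumption}
The graph has a spanning tree rooted at the leader, and each follower knows its parent in one such tree.
\end{assumption}
\begin{assumption}
All $h_{f,k}^j$ take values in a known interval $[\underline h,\overline h]$ with $0<\underline h<\overline h$.
\end{assumption}
\begin{assumption}
For known $c>0$ and $v\in[0,1]$, every follower satisfies $|\psi_k|\le v+c\|e\|_k^{m_k}$ in every mode.
\end{assumption}

\begin{remark}(scope of the assumptions)
Assumption 3 is a homogeneous growth bound as in \cite{PQ}, with an offset. The restriction $v\le1$ is a choice of time unit. The assumption covers bounded drifts with a leader of bounded speed, and it allows unstable uncontrollable modes. It is more restrictive than the setting of \cite{Lv}, where arbitrary continuous drifts are treated semi-globally. In return, our designs are global.
\end{remark}

\subsection{Technical lemmas}
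The first lemma is the separation lemma of \cite{Lv}. It follows from the binomial formula and Young's inequality.
\begin{lemma}\label{sep}
For odd $r\ge1$ and $d\in(0,1)$ there is $\overline\upsilon$ such that $|(a+b)^r-a^r|\le d|a|^r+\overline\upsilon|b|^r$ for all $a,b\in\mathbb R$.
\end{lemma}

With $X_{n+1}=U$, let $\mathcal F(X,U)$ be the set of vectors $(\psi_k+h_kX_{k+1}^{r_k})_{k\le n}$ such that $h_k\in[\underline h,\overline h]$ and $|\psi_k|\le c\|X\|_k^{m_k}$. Then $\mathcal F(\rho\diamond X,\rho U)=\rho\diamond\mathcal F(X,U)$. The next lemma is essentially contained in \cite{CP,QL01}.

\begin{lemma}\label{clf}
There are a positive definite $C^1$ function $V$, homogeneous of degree $2m$, and a continuous function $\kappa$, homogeneous of degree $1$ and smooth off the origin, such that
\[
\nabla V(X)\cdot\xi\le-2V(X)\quad\text{for all }\xi\in\mathcal F\big(X,4^{-1/r_n}\kappa(X)\big).
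\]
\end{lemma}

Put $\|X\|_V=V(X)^{1/(2m)}$, which is comparable to $\|X\|_n$, and $C_1=2+2\max_{\|X\|_V\le1}|\kappa(X)|$. A \emph{pulse of height} $W$ on an interval is an input equal to $W$ on its third quarter and to zero elsewhere. The following sample-and-hold estimate is in the manner of \cite{CLSS}.

\begin{lemma}\label{pulse}
There are $\theta,\tau_0\in(0,1/2)$ with the following property. Let $0<\tau\le\tau_0$, $\rho>0$, and $\dot X\in\mathcal F(X,U)+D$ on $[0,\tau]$, where $\|X(0)\|_V\le\rho$ and $\|D\|_n\le\theta\rho$.

(i) If $|U|\le C_1\rho$, then $\|X\|_n\le C\rho$ and $|\rho^{-1}\diamond\dot X|\le C$ on $[0,\tau]$.

(ii) If $U$ is a pulse of height $W$ and $|W-\kappa(X(0))|\le\theta\rho$, then, with $\lambda=(1-\tau)^{1/(2m)}$,
\[
\|X(\tau)\|_V\le\lambda\rho,\qquad |W|\le\lambda C_1\rho .
\]
\end{lemma}
Lemmas \ref{clf} and \ref{pulse} are proved in the Appendix.

\subsection{Consensus problem}
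Let $x$ and $u$ collect the states and inputs of all followers. A \emph{protocol} is a system
\[
\dot z=F(t,p),\qquad u=G(t,p),\qquad p=(x,y_r,z),
\]
where $z$ has any finite dimension and $F,G$ are measurable in $t$, continuous in $p$ and locally bounded. It is \emph{distributed} if each follower uses only its own plant and controller states and the outputs of its neighbors.

\begin{definition}
A protocol has \emph{gain} $L\ge1$ if, for all $t,p,\tilde p$,
\begin{align*}
|F(t,p)-F(t,\tilde p)|&\le L|p-\tilde p|,\\
|G(t,p)-G(t,\tilde p)|&\le|p-\tilde p|.
\end{align*}
The \emph{modulus} $\varpi(s)$ of any protocol is the supremum of the two left-hand sides over all $t$ and $|p-\tilde p|\le s$.
\end{definition}

\begin{definition}
A protocol has \emph{accuracy} $\varepsilon$ if the following holds for all plants, leaders and switching signals allowed by Assumptions 1--3. The errors $e_f$ and the state $z$ are bounded on $[0,\infty)$ by a constant depending only on the initial state, and $\limsup_{t\to\infty}|y_f-y_r|\le\varepsilon$ for every $f$. The infimum of the gains of such protocols is denoted by $L^*(\varepsilon,v)$.
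\end{definition}

The condition on $G$ holds when the inputs are controller states. Its role is discussed in Remark 3.

\section{Proposed Distributed Consensus Design}
Let $l$ be the parent of follower $f$, and put $s=x_f-y_l\iota$. For a number $\delta\in(0,1]$ common to all followers, set
\[
\omega=1+v/\delta,\quad b_1=\delta,\quad b_{k+1}=(\omega b_k)^{1/r_k},\quad X_k=s_k/b_k .
\]
Each follower has one scalar state $z$ and divides time into periods of length $\tau/\omega$, where its constant $\tau$ is fixed in Step 2 below. In the four quarters of each period it applies, in turn,
\begin{equation}\label{ctrl}
\begin{aligned}
&\text{read:}&\dot z&=\omega\tau^{-2}\big(R(X)-z\big),&u&=0,\\
&\text{amplify:}&\dot z&=4\omega\tau^{-1}A(z),&u&=0,\\
&\text{act:}&\dot z&=0,&u&=z,\\
&\text{restore:}&\dot z&=-4\omega\tau^{-1}A(z),&u&=0.
\end{aligned}
\end{equation}
The \emph{practical design} uses $\hat\kappa=\sgn(\kappa)\max\{|\kappa|-1,0\}$ and
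\begin{equation}\label{prac}
R=\delta\hat\kappa,\qquad A(z)=z\log\Lambda,\qquad\Lambda=b_{n+1}/\delta .
\end{equation}
The \emph{exact design}, for $v=0$, uses $\delta=1$, $\hat\kappa=\kappa$ and
\begin{equation}\label{exact}
R=\kappa\min\{1,|\kappa|\}^{m-1},\quad A(z)=(\log m)\,z\log_+\frac1{|z|},
\end{equation}
with $A(0)=0$. We analyze both together, writing $\chi=1$ for \eqref{prac} and $\chi=0$ for \eqref{exact}. Thus $|\hat\kappa-\kappa|\le\chi$.

\subsection{Design Steps}
\textbf{Step 1 (scaling):} Use $\omega t$ as the time variable, and denote derivatives in it by a prime. Put $U=u/b_{n+1}$, $Z=z/b_{n+1}$ and $E_l=(y_l-y_r)/\delta$. The sequence $b_k^{1/m_k}$ is nondecreasing. Hence $b_k\ge\delta^{m_k/m}\ge\delta$ and $\|s\|_k^{m_k}\le b_k\|X\|_k^{m_k}$. Since $e=s+\delta E_l\iota$,
\begin{equation}\label{drift}
\frac{|\psi_k|}{\omega b_k}\le\frac v{\omega b_k}+\frac c\omega\Big(\|X\|_k^{m_k}+|E_l|^{m_k/m}\Big).
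\end{equation}
The links keep their form because $b_{k+1}^{r_k}=\omega b_k$. Therefore
\begin{equation}\label{incl}
X'\in\mathcal F(X,U)+D,\quad|D_k|\le\chi+c|E_l|^{m_k/m}+|E_l'| .
\end{equation}

\textbf{Step 2 (one period):} Let $Q(w)=w/\Lambda$ in the practical design and $Q(w)=w\min\{1,|w|\}^{m-1}$ in the exact design. The read phase is $Z'=\tau^{-2}(Q(\hat\kappa(X))-Z)$. The amplify phase maps $Z$ to $Q^{-1}(Z)$; in the exact design it divides $\log_+(1/|Z|)$ by $m$. The restore phase undoes this map. In both designs $Q$ is odd and increasing, $|Q(w)|\le|w|$, and
\begin{equation}\label{Q}
\begin{aligned}
|Q(w)-Q(\tilde w)|&\ge Q(|w-\tilde w|/4),\\
Q(\beta w)&\ge\beta^mQ(w)\quad(w\ge0,\ 0\le\beta\le1).
\end{aligned}
\end{equation}
For the first inequality in the exact design, note that at least half of any interval of length $4b$ lies outside $(-b,b)$, where the slope of $Q$ is at least $Q(b)/b$.

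Let $X^j=X(j\tau)$, $\zeta_j=Q^{-1}(Z(j\tau))$, $I_j=[j\tau,(j+1)\tau]$, and
\begin{align*}
\rho_j&=\max\{\|X^j\|_V,\ |\zeta_j|/C_1\},\\
\bar\rho_j&=\max\Big\{\rho_j,\ \frac4\theta\Big(\chi+\sup_{I_j}\|D\|_n\Big)\Big\}.
\end{align*}
Take any positive $\rho\ge\bar\rho_j$. By Lemma \ref{pulse}(i) and the homogeneity and continuity of $\kappa$, for small $\tau$ we have $|\hat\kappa(X)-\kappa(X^j)|\le\theta\rho/2$ throughout the read phase. The height $W$ of the ensuing pulse therefore satisfies
\[
Q(W)=\beta Q(\zeta_j)+(1-\beta)Q(W^\circ),\qquad\beta=\exp\Big(-\frac1{4\tau}\Big),
\]
for some $W^\circ$ with $|W^\circ-\kappa(X^j)|\le\theta\rho/2$. Hence $|Q(W)-Q(W^\circ)|\le2\beta Q(C_1\rho)$.

Fix $\tau\le\tau_0$ so small that also $2\beta<(\theta/(8C_1))^m$. This choice does not depend on $\delta$ or $v$. By \eqref{Q}, $|W-W^\circ|\le\theta\rho/2$, so Lemma \ref{pulse}(ii) applies. Since $\zeta_{j+1}=W$, we obtain
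\begin{equation}\label{iss}
\rho_{j+1}\le\lambda\bar\rho_j,\qquad\sup_{I_j}\big(\|X\|_n+|Z|\big)\le C\bar\rho_j .
\end{equation}

\textbf{Step 3 (along the tree):} We have $E_0=0$, $E_f=E_l+X_1$, $|U|\le|Z|$ and
\[
|X_1'|\le\overline h|X_2|^{r_1}+c|X_1|+|D_1| .
\]
Thus \eqref{incl} and \eqref{iss} turn bounds on $(E_l,E_l')$ into bounds on $(E_f,E_f')$. By induction along the tree, all errors and controller states are bounded in terms of the initial state, and
\begin{equation}\label{ult}
\limsup_{t\to\infty}|y_f-y_r|\le C_0\delta,
\end{equation}
where $C_0\ge1$ does not depend on $\delta$, $v$ or the initial state.

If $\chi=0$, then $D$ is small when $(E_l,E_l')$ is small, and decays exponentially when $(E_l,E_l')$ does. By \eqref{iss}, the same induction then gives Lyapunov stability and global exponential convergence, uniformly over plants and switching signals.

\begin{remark}(what the design saves)
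The memoryless law $u=b_{n+1}\hat\kappa(X)$ has Lipschitz constant of order $\Lambda$. The protocol \eqref{ctrl}, \eqref{prac} produces the same amplification with coefficients of order $\omega(1+\log\Lambda)$. It does not reduce the amplitude of the input, nor the amplification of measurement noise over a whole period.
\end{remark}

\section{Stability and Gain Analysis}
The proofs of the results in this section are in the Appendix.

\begin{theorem}
Let Assumptions 1--3 hold, and let some power $r_{f,k}$ exceed one. There are $c_1,c_2,\varepsilon_0>0$, depending only on the graph, the orders, the powers, $\underline h$, $\overline h$ and $c$, such that
\[
c_1\Big(1+\frac v\varepsilon\Big)\log\frac1\varepsilon\le L^*(\varepsilon,v)\le c_2\Big(1+\frac v\varepsilon\Big)\log\frac1\varepsilon
\]
for all $\varepsilon\in(0,\varepsilon_0]$ and $v\in[0,1]$. The upper bound is attained by the distributed protocol \eqref{ctrl}, \eqref{prac} with $\delta=\varepsilon/C_0$. The lower bound includes centralized protocols, and already holds for a fixed finite family of time-invariant polynomial modes.
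\end{theorem}

The constants in Theorem 1 are not claimed to be uniform in the order. The next result identifies the leading constant when the control coefficients vary little. Here all powers may equal one.

\begin{theorem}
Let Assumptions 1--3 hold with $N=1$ and $r_2\ge\cdots\ge r_n$. Fix $v\in(0,1]$ and put
\[
\gamma=1+\sum_{k=2}^n\frac1{r_kr_{k+1}\cdots r_n}.
\]
Then
\[
\liminf_{\varepsilon\to0}\frac{\varepsilon L^*(\varepsilon,v)}{v\log(1/\varepsilon)}\ge\gamma .
\]
Moreover, for every $\eta>0$ and $\underline h>0$ there is $d_0>0$ such that the upper limit of the same ratio is at most $\gamma+\eta$ whenever $\overline h\le(1+d_0)\underline h$.
\end{theorem}

For fixed $v>0$, the number $\Lambda$ in Remark 2 is of order $\varepsilon^{-\gamma}$. The exponent of the memoryless law thus becomes a factor. It equals $n$ for strict-feedback chains, and is less than $3/2$ if all powers exceed one.

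\begin{theorem}
Let Assumptions 1--3 hold with $v=0$.

(i) The distributed protocol \eqref{ctrl}, \eqref{exact} makes $(e,z)=0$ globally asymptotically stable, uniformly over plants and switching signals, with exponential convergence. Its modulus satisfies $\varpi(s)\le Cs(1+\log_+(1/s))$.

(ii) If some power exceeds one, no protocol whose modulus on a neighborhood of $p=0$ is $o(s\log(1/s))$ as $s\to0$ makes $(e,z)=0$ locally asymptotically stable in this uniform sense.
\end{theorem}

The controller state cannot be dispensed with.

\begin{proposition}
Let Assumptions 1--3 hold with $N=1$. There is $c_3>0$ such that every memoryless protocol with accuracy $\varepsilon$ has $\varpi(3\varepsilon)\ge c_3\varepsilon^{1/m}$. Its Lipschitz constant is therefore at least $(c_3/3)\varepsilon^{-(1-1/m)}$, and if it has accuracy zero, its H\"older exponent is at most $1/m$.
\end{proposition}

\begin{remark}(normalization of the output map)
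The lower bound in Theorem 1 is proved for any $G$ with Lipschitz constant at most $\min\{L,\varepsilon^{-1/2}\}$. So if $G$ is allowed the same constant $L$ as $F$, Theorem 1 remains true for $v\le\varepsilon^{2/3}$. Indeed, either $L\le\varepsilon^{-1/2}$ and the proof applies, or the bound is immediate. For large $v$ some normalization is needed, since for $N=n=v=1$ a proportional law with coefficient $O(1/\varepsilon)$ has accuracy $\varepsilon$.
\end{remark}

\begin{remark}(general drifts)
Suppose that the leader is constant and that the drifts are time-invariant, locally Lipschitz and zero at $e=0$. Since $|e_i|\le|e_i|^{m_k/m_i}$ for $i\le k$ and $|e_i|\le1$, Assumption 3 holds near $e=0$ with $v=0$ and a suitable $c$. Theorem 3(i) then applies locally, with no growth condition.
\end{remark}

\section{Illustrative Examples}
Consider $\dot x=a^\sigma x+h^\sigma u^3$ with $|a^\sigma|\le1$, $h^\sigma\in[1,2]$ and $y_r=0$. Lemma \ref{clf} holds with $V=x^2$ and $\kappa=-2x^{1/3}$. For $|x|\le1/8$, the exact design reads the linear signal $R=-8x$, and its cube root is produced by the flow of $A(z)=(\log3)z\log(1/|z|)$. For accuracy $\varepsilon$, a memoryless law needs a Lipschitz constant of order at least $\varepsilon^{-2/3}$. One controller state lowers this to order $\log(1/\varepsilon)$, and further states cannot lower the order.

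Next take the powers $(3,5)$, $(3,7)$ and $(5,9)$ of the followers simulated in \cite{Lv}, with drifts as in Assumption 3. For each follower alone, Proposition 1 limits memoryless exact designs to the H\"older exponents $1/15$, $1/21$ and $1/45$. The protocol of Theorem 3 is locally H\"older with every exponent below one. The constants $\gamma$ of Theorem 2 are $6/5$, $8/7$ and $10/9$.

\section{Conclusions}
For high-order agents with unmeasured switching, homogeneous growth and some power above one, the least gain for consensus accuracy $\varepsilon$ is of order $(1+v/\varepsilon)\log(1/\varepsilon)$. When $v=0$, the limiting regularity for exact consensus is log-Lipschitz. One controller state per follower attains both limits. The leading constant for wide coefficient intervals, and the least gain for drifts of faster growth, remain open.

\section*{Appendix}
\textbf{Proof of Lemma \ref{clf}.} Let $q_k=m/m_k$ and $g_0=\eta_0=\nu_0=V_0=0$. For constants $g_k>0$ define
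\begin{gather*}
\eta_k=X_k^{q_k}+g_{k-1}\eta_{k-1},\qquad\nu_k=-(g_k\eta_k)^{1/q_{k+1}},\\
V_k=V_{k-1}+\int_{\nu_{k-1}}^{X_k}\big(w^{q_k}+g_{k-1}\eta_{k-1}\big)^{2-1/q_k}dw .
\end{gather*}
The integral is a $C^1$ function of $(X_k,\eta_{k-1})$. It is positive if $\eta_k\ne0$, and vanishes with its gradient if $\eta_k=0$. So $V_k$ is $C^1$, positive definite in $(X_1,\ldots,X_k)$, and homogeneous of degree $2m$.

We choose $g_k$ inductively so that $\dot V_k+2V_k<0$ for $(X_1,\ldots,X_k)\ne0$, $X_{k+1}=\nu_k$ and all admissible $h_i,\psi_i$. This expression equals $H_k-h_kg_k^{1/q_k}\eta_k^2$, where $H_k$ is continuous and independent of $g_k$. If $\eta_k=0$, then $X_k=\nu_{k-1}$ and $H_k<0$ by induction; for $k=1$ this case is empty. By compactness, a large $g_k$ works on the Euclidean unit sphere, hence everywhere by homogeneity.

As the final inequality is strict, $\nu_n$ can be replaced by a nearby smooth function on the sphere. Extending that function homogeneously and multiplying by $4^{1/r_n}$ gives $\kappa$. \hfill$\blacksquare$

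\smallskip
\textbf{Proof of Lemma \ref{pulse}.} By dilation, take $\rho=1$. Velocities are bounded on $\{\|X\|_V\le2\}$, so $X$ stays in this set if $\tau_0$ is small. This proves (i).

In (ii), $|W|\le C_1/2\le\lambda C_1$, so (i) applies. Time averages of $h_k$ lie in $[\underline h,\overline h]$, and the pulse occupies one quarter of the interval. Hence the mean velocity is within $C\theta+o(1)$ of $\mathcal F(X(0),4^{-1/r_n}\kappa(X(0)))$, uniformly as $\tau\to0$. Therefore
\[
V(X(\tau))\le(1-2\tau)V(X(0))+C\theta\tau+o(\tau)\le1-\tau
\]
for small $\theta$ and $\tau_0$. \hfill$\blacksquare$

\smallskip
\textbf{Test network for the lower bounds.} Let every follower obey $\dot x_{f,k}=h_{f,k}x_{f,k+1}^{r_{f,k}}$. Distinguish one follower, with $m>1$ if there is one, and add a term $ax_1$ to its first equation. Its variables carry no index $f$. The modes are all choices of $h_{f,k}\in\{\underline h,\overline h\}$ and $a\in\{0,c\}$. Assumption 3 holds if $y_r\equiv0$, and also if $a\equiv0$ and $|\dot y_r|\le v$.

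Fix a Lipschitz or log-Lipschitz protocol, so that solutions are unique and depend continuously on the initial state. Fix an initial state from which the switched trajectories are uniformly bounded as in Definition 2. A \emph{relaxed} trajectory has measurable coefficients $h_{f,k}(t)\in[\underline h,\overline h]$ and $a(t)\in[0,c]$. Such coefficients are weak-$*$ limits of piecewise constant extreme ones, and the equations are affine in them. By the Arzel\`a--Ascoli theorem and uniqueness, every relaxed continuation of a switched trajectory is, on compact intervals, a uniform limit of switched continuations. In particular it does not escape.

Put $h_0=(\underline h+\overline h)/2$, and fix $d\in(0,1)$ with $h_0(1\pm d)^2\in[\underline h,\overline h]$. Consider a relaxed trajectory whose coefficients $h_{f,k}$ lie in $h_0[1-d,1+d]$ after a time $t_0$. A \emph{shadow} of it starts from the same state at $t_0$ and has its own $\tilde y_r$ and $\tilde a$. Each link of the shadow takes the value in the interval
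\[
[1-d,1+d]\;h_{f,k}(t)\,\tilde x_{f,k+1}^{r_{f,k}}
\]
that is nearest to the same link of the original trajectory. This value is continuous in the shadow's state. So the shadow exists, and it is a relaxed trajectory with $\tilde h_{f,k}\in[1-d,1+d]h_{f,k}$. Write $\Delta$ for shadow minus original. Lemma \ref{sep} gives, for every link,
\begin{equation}\label{mask}
\big|\Delta\big(h_{f,k}x_{f,k+1}^{r_{f,k}}\big)\big|\le C|\Delta x_{f,k+1}|^{r_{f,k}},
\end{equation}
however large the states and inputs are.

\begin{lemma}\label{blind}
Let $m>1$ and $T_0>0$. There are $c_0,\mu_0,C>0$, independent of the protocol, with the following property. Let $0<\mu\le\mu_0$ and $T\le T_0$. Suppose that increments of $F$ and $G$ in $p$ are bounded by $L\max\{|\Delta p|,\mu\}$ and $K\max\{|\Delta p|,\mu\}$, where
\[
1\le K\le\min\{L,3\mu^{-1/2}\},\qquad LT\le c_0\log(1/\mu).
\]
If $|\Delta y_r|\le\mu$ and $\int|x_1\Delta a|\le\mu$ on $[t_0,t_0+T]$, then $|\Delta(h_1x_2^{r_1})|\le C\mu^{6/5}$ on that interval.
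\end{lemma}

\emph{Proof.} Let $P(t)=\max\{\mu,\max_{[t_0,t]}|\Delta p|\}$. While $KP\le1$, \eqref{mask} bounds every link difference by $CKP\le CLP$. Hence $P(t)\le\mu+CL\int_{t_0}^tP$. For small $c_0$, Gronwall's inequality gives $P\le\mu^{9/10}$. Then $KP\le3\mu^{2/5}<1$, so these bounds persist on the whole interval.

Choose $j$ with $r_j\ge3$. By \eqref{mask}, link $j$ differs by at most $C(KP)^3\le C\mu^{6/5}$. If $j>1$, integration gives $|\Delta x_j|\le C\mu^{6/5}$, and \eqref{mask} gives a bound of the same form for link $j-1$. Repeating this reaches link $1$. \hfill$\blacksquare$

\smallskip
\textbf{Proof of Theorem 1.} By \eqref{ult}, the practical design with $\delta=\varepsilon/C_0$ has accuracy $\varepsilon$. The derivative $\partial\kappa/\partial X_k$ is homogeneous of degree $1-m_k\le0$, and $\hat\kappa$ vanishes near the origin. Hence $\hat\kappa$ is globally Lipschitz. As $b_k\ge\delta$, the gain is at most $C\omega(1+\max_f\log\Lambda_f)$. Since $b_{n+1}\le\omega^n$ and $\omega\le2/\delta$, we have $0\le\log\Lambda\le(n+1)\log(2/\delta)$. This proves the upper bound.

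For the lower bound, take a protocol with accuracy $\varepsilon$ in which $F$ is $L$-Lipschitz and $G$ is $K$-Lipschitz, with $1\le K\le\min\{L,\varepsilon^{-1/2}\}$. It suffices to prove the following two bounds for small $\varepsilon$.

\emph{Bound 1: $L\ge C^{-1}(v/\varepsilon)\log(1/\varepsilon)$ if $v\ge\varepsilon$.} Let $a\equiv0$, $T=3\varepsilon/v\le3$ and $\mu=6\varepsilon$, and suppose that $LT\le c_0\log(1/\mu)$. Continue any switched trajectory for time $T$ with $h_{f,k}=h_0$ and $\dot y_r=-v$. Take its shadow with $\dot{\tilde y}_r=v$.

At the end the two leaders differ by $6\varepsilon$, while $|\Delta x_1|\le\varepsilon$ by Lemma \ref{blind}. So one of the two has $|e_1|\ge5\varepsilon/2$, and some switched continuation has $|e_1|>2\varepsilon$. Return the leader to zero at speed $v$, and repeat. The result is one bounded leader and one switching signal with $\limsup|e_1|\ge2\varepsilon$, a contradiction.

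\emph{Bound 2: $L\ge C^{-1}\log(1/\varepsilon)$ for every $v$.} Let $y_r\equiv0$. Call a state at time $t_0$ \emph{$M$-live} if it has a relaxed continuation on $[t_0,t_0+1]$ with
\begin{equation}\label{live}
a=\frac c2,\quad h_{f,k}\in h_0[1-d,1+d],\quad\int_{t_0}^{t_0+1}|x_1|>M .
\end{equation}
This is an open condition on the state. Put $\beta_0=\min\{c/2,\exp(-c)/4\}$, and define $T_1>1$ by $\beta_0\exp(c(T_1-1)/2)=5$. Suppose that $L(T_1+1)\le c_0\log(1/\varepsilon)$.

Let a switched trajectory be $M$-live at $t_0$, with $M\le4\varepsilon$, and put $\mu=\beta_0M\le\varepsilon$. Prolong the continuation \eqref{live} to $t_0+T_1+1$ with $a=c/2$ and $h_{f,k}=h_0$. Choose $\beta\le\beta_0$ so that $\beta\int_{t_0}^{t_0+1}|x_1|=\mu$. Take the shadow with $\tilde a=c/2+\beta\sgn x_1$ on $[t_0,t_0+1]$ and $\tilde a=c/2$ afterwards. By Lemma \ref{blind}, $g=\Delta x_1$ satisfies
\[
\dot g=\tilde ag+x_1\Delta a+O(\mu^{6/5}),\qquad g(t_0)=0 .
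\]
Here $0\le\tilde a\le c$, and $x_1\Delta a$ is nonnegative with integral $\mu$. Hence, for small $\varepsilon$,
\begin{align*}
|g|&\le M/4+C\mu^{6/5}\le M/2&&\text{on }[t_0,t_0+1],\\
g&\ge5M-C\mu^{6/5}>4M&&\text{on }[t_0+T_1,t_0+T_1+1].
\end{align*}
By the first line, both trajectories reach $|x_1|>M/2$. On the last interval both satisfy the first two conditions in \eqref{live}, so by the second line one of them is $2M$-live at $t_0+T_1$. A close switched approximation of it reaches $|x_1|>M/3$ and is also $2M$-live at $t_0+T_1$.

Any initial state with $x_1\ne0$ is $M$-live for some $M\in(0,4\varepsilon]$. Iterate the step above, replacing $M$ by $\min\{2M,4\varepsilon\}$ each time. This yields a switching signal with $\limsup|x_1|\ge4\varepsilon/3$, a contradiction. \hfill$\blacksquare$

\smallskip
\textbf{Proof of Theorem 2.} Define $\alpha_1=-1$ and $\alpha_{k+1}=(1+\alpha_k)/r_k$. Then $\alpha_{n+1}=\gamma-1$. The sequence begins $-1,0,1/r_2$, and it is strictly increasing by induction because $r_2\ge\cdots\ge r_n$.

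\emph{Lower bound.} Fix $\eta\in(0,1)$, let $T=(1+\eta)\varepsilon/v$, and suppose that $LT\le(\gamma-\eta)\log(1/\varepsilon)$. Take the two trajectories of Bound 1 with this $T$, and put $P(t)=2vT\exp(L(t-t_0))$. On $[t_0,t_0+T]$ we have $\varepsilon^{\gamma-1}P\le4\varepsilon^\eta$.

Assume that $|\Delta p|\le P$ on $[t_0,t]$. Then $|\Delta y_r(t)|<P(t)$ and $|\Delta z(t)|\le\int_{t_0}^tLP<P(t)$. Also $|\Delta u|\le P$. Integrating \eqref{mask} for $k=n,\ldots,1$ over times at most $T\le C\varepsilon$ gives
\begin{equation}\label{Bk}
|\Delta x_k(t)|\le C\varepsilon^{-\alpha_k}\big(\varepsilon^{\gamma-1}P(t)\big)^{m_k}.
\end{equation}
For small $\varepsilon$ this is at most $C\varepsilon^{\alpha_{n+1}-\alpha_k}P(t)<P(t)$. So $|\Delta p|<P$ persists, and \eqref{Bk} holds up to $t_0+T$.

In particular $|\Delta x_1|\le C\varepsilon^{1+\eta}$, while the leaders end $2(1+\eta)\varepsilon$ apart. One trajectory therefore ends with $|e_1|>(1+\eta/2)\varepsilon$. Repetition as in Bound 1 contradicts the accuracy. Thus $L\ge\frac{\gamma-\eta}{1+\eta}\frac v\varepsilon\log\frac1\varepsilon$ for small $\varepsilon$, and we let $\eta\to0$.

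\emph{Upper bound.} We spread the amplification over many periods and compensate the resulting delay by a predictor \cite{MO}. Take $V,\kappa,\theta$ and $\tau=\tau_0$ from Lemmas \ref{clf} and \ref{pulse} for the interval $[\underline h,2\underline h]$, and let $d_0\le1$. Fix an integer $J\ge1$, put $T=(J+3/4)\tau$, and use the variables and the time scale of Step 1. Since $b_k\ge v$ for $k\ge2$, \eqref{drift} gives
\begin{equation}\label{near}
X_k'=h_kX_{k+1}^{r_k}+w\,\iota_k+O\big((1+\|X\|_k^{m_k})/\omega\big)
\end{equation}
with a measurable $w$, $|w|\le1$. Extend $w$ by zero to negative times, and put
\[
Y(t)=X(t)-\iota\int_{t-T}^tw .
\]
For large $\omega$, $Y'\in\mathcal F(Y,U)+D$ with $\|D\|_n\le2$.

On each period $I_j$ the input will be a pulse of height $W_j$. Write $\mathbf W=(W_{j-J-1},\ldots,W_{j-1})$. Let $\Pi(X,\mathbf W)$ be the state at time $j\tau$ of the chain $X_k'=\underline hX_{k+1}^{r_k}$, started from $X$ at time $j\tau-T$ and driven by these pulses. The map $\kappa\circ\Pi$ is continuous, and it is homogeneous of degree one when each $W_i$ has weight one. Smooth it on the unit sphere, extend homogeneously, and insert a small dead zone as in $\hat\kappa$. For any $\theta_1>0$ this gives a globally Lipschitz $S$ with
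\[
|S-\kappa\circ\Pi|\le\theta_1(1+\|X\|_n+|\mathbf W|).
\]

Use $2J+2$ scalar states in rotation. The state $Z$ that carries $W_j$ goes through four stages:
\begin{enumerate}
\item It obeys $Z'=K_0(S(X,\mathbf W)/\Lambda-Z)$ on the first quarter of $I_{j-J-1}$, which ends at $j\tau-T$. It is held for the rest of that period.
\item It obeys $Z'=Z\log\Lambda/(J\tau)$ for the next $J$ periods.
\item It is held on $I_j$, where its value is the pulse height $W_j$.
\item It obeys $Z'=-Z\log\Lambda/(J\tau)$ for $J$ periods.
\end{enumerate}
During stage 1, each entry of $\mathbf W$ is stored in another state, multiplied by a known factor in $[1/\Lambda,1]$. In the original variables, stage 1 therefore has Lipschitz constant $O(\omega)$ for fixed $J,K_0,S$. For small $\delta$ the gain is thus $\omega\log\Lambda/(J\tau)$.

Each pulse height is fixed before its period begins, so Lemma \ref{pulse}(i) bounds the solutions uniformly on finite intervals. For $j\ge2J+2$, let $\rho_j$ now be the largest of $2/\theta$, the numbers $\|Y(i\tau)\|_V$ for $j-2J-2\le i\le j$, and the numbers $|W_i|/C_1$ for $j-2J-2\le i<j$. Dilate by $1/\rho_j$. By Lemma \ref{pulse}(i), $X$, $X'$ and the pulses on $[(j-J-1)\tau,j\tau]$ are then bounded by a constant that depends on $J$ but not on $j$ or $\delta$. Two estimates follow.

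First, stage 1 forms an exponentially weighted average of $S$ and $W_{j-2J-2}$. For large $K_0$ and small $\theta_1$ it gives
\[
\big|W_j-\kappa\big(\Pi(X(j\tau-T),\mathbf W)\big)\big|\le\theta\rho_j/2 .
\]
Second, if $h_k=\underline h$ and the last term of \eqref{near} is absent, then $\Pi(X(j\tau-T),\mathbf W)=Y(j\tau)$, because no link depends on $X_1$. By continuous dependence, for small $d_0$ and large $\omega$,
\[
\big|\kappa\big(\Pi(X(j\tau-T),\mathbf W)\big)-\kappa(Y(j\tau))\big|\le\theta\rho_j/2 .
\]

Lemma \ref{pulse}(ii) now bounds $\|Y((j+1)\tau)\|_V$ and $|W_j|/C_1$ by $\lambda\rho_j$. So $\rho_j$ is nonincreasing and $\rho_{j+2J+3}\le\max\{2/\theta,\lambda\rho_j\}$. Hence all signals are uniformly bounded and $\limsup|X_1|\le T+C_2$, with $C_2$ independent of $J$.

Take $\delta=\varepsilon/(T+C_2)$, which gives accuracy $\varepsilon$. Then $b_k$ is of order $\varepsilon^{-\alpha_k}$, so $\log\Lambda=\gamma\log(1/\varepsilon)+O(1)$. The gain is
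\[
\Big(\gamma\,\frac{T+C_2}{J\tau}+o(1)\Big)\frac v\varepsilon\log\frac1\varepsilon .
\]
Choosing $J$ large at the outset makes the constant at most $\gamma+\eta$. \hfill$\blacksquare$

\smallskip
\textbf{Proof of Theorem 3.} (i) Stability and convergence were shown in Step 3. The slope of $Q$ at $w$ is at most $m\min\{1,|w|^{m-1}\}$, and $|\partial\kappa/\partial X_k|\le C\|X\|_n^{1-m_k}$ with $1\le m_k\le m$. Hence $R=Q\circ\kappa$ is globally Lipschitz. The function $A$ has modulus at most $Cs(1+\log_+(1/s))$, and $G$ is $1$-Lipschitz.

(ii) Apply such a protocol to the test network with $y_r\equiv0$. Compose $F$ and $G$ with the projection onto a small cube around $p=0$, so that the bound on the modulus becomes global. Choose an initial state with $x_1\ne0$, so small that all switched trajectories stay in the cube and converge to zero.

Subdividing segments shows that the increment bounds of Lemma \ref{blind} hold with
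\[
K=L=\max\{1,2\varpi(\mu)/\mu\}=o(\log(1/\mu)).
\]
The lemma therefore applies with $T=T_1+1$ and $\mu=\beta_0M$ for all small $M$. Fix such an $M$ for which the initial state is $M$-live, and iterate the step in Bound 2 with this $M$. The resulting switching signal has $\limsup|x_1|\ge M/3$, a contradiction. \hfill$\blacksquare$

\smallskip
\textbf{Proof of Proposition 1.} Let $y_r\equiv0$. We construct trajectories of two admissible time-varying plants with $\tilde x=x+3\varepsilon\iota$ at all times. For $k<n$ take $h_k=\tilde h_k=h_0$ and zero drifts. In the last equation take $h_n=h_0$, and choose $\tilde h_n$ as for a shadow. By \eqref{mask}, the last links differ by at most $C\varpi(3\varepsilon)^{r_n}$.

Assumption 3 allows last drifts of sizes $c|x_1|^{r_n/m}$ and $c|\tilde x_1|^{r_n/m}$, whose sum is at least $c\varepsilon^{r_n/m}$. If $C\varpi(3\varepsilon)^{r_n}\le c\varepsilon^{r_n/m}$, let these drifts cancel the difference of the links, sharing it in proportion to the two sizes. This defines an equation for $x$ that is continuous in $x$ and measurable in $t$, so a solution exists. Either it escapes, or the two outputs stay $3\varepsilon$ apart forever. Both alternatives contradict accuracy $\varepsilon$. \hfill$\blacksquare$

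\begin{thebibliography}{99}
\bibitem{Lv} M. Lv, W. Yu, J. Cao, and S. Baldi, ``A separation-based methodology to consensus tracking of switched high-order nonlinear multi-agent systems,'' arXiv:2006.05799, 2020.
\bibitem{LQ} W. Lin and C. Qian, ``Adding one power integrator: a tool for global stabilization of high-order lower-triangular systems,'' \emph{Syst. Control Lett.}, vol. 39, 2000.
\bibitem{Br} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{QL02} C. Qian and W. Lin, ``Practical output tracking of nonlinear systems with uncontrollable unstable linearization,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{Ka} M. Kawski, ``Stabilization of nonlinear systems in the plane,'' \emph{Syst. Control Lett.}, vol. 12, 1989.
\bibitem{CP} J.-M. Coron and L. Praly, ``Adding an integrator for the stabilization problem,'' \emph{Syst. Control Lett.}, vol. 17, 1991.
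\bibitem{QL01} C. Qian and W. Lin, ``A continuous feedback approach to global strong stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{KT} I. Karafyllis and J. Tsinias, ``A converse Lyapunov theorem for nonuniform in time global asymptotic stability and its application to feedback stabilization,'' \emph{SIAM J. Control Optim.}, vol. 42, 2003.
\bibitem{AM} D. Astolfi and L. Marconi, ``A high-gain nonlinear observer with limited gain power,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{CJ} B. Christopherson and F. Jafari, ``Brockett openness profiles and gain-limited feedback stabilization,'' arXiv:2602.17847, 2026.
\bibitem{AA} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{Ar} E. H. Armstrong, ``Some recent developments of regenerative circuits,'' \emph{Proc. IRE}, vol. 10, 1922.
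\bibitem{PQ} J. Polendo and C. Qian, ``A generalized homogeneous domination approach for global stabilization of inherently nonlinear systems via output feedback,'' \emph{Int. J. Robust Nonlinear Control}, vol. 17, 2007.
\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{MO} A. Z. Manitius and A. W. Olbrot, ``Finite spectrum assignment problem for systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol. 24, 1979.
\end{thebibliography}
\end{document}
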